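# Convex Quartic Cone Programs Without Exact Semidefinite Relaxations, over Every Proper Semialgebraic Cone with Enough Dual Extreme Rays

Claude

*Autonomous unpublished manuscript*

**Abstract** Convex polynomial cone programs are known to have exact conic programming relaxations when their convexity is certified by sums of squares and a regularity condition holds. We show that convexity alone is not enough, and that the failure is not tied to any particular cone. Let $K$ be any proper semialgebraic cone such that the extreme rays of its dual form a family of dimension $\rho\ge 274$. We construct a $K$-convex polynomial map $G$ of degree four for which $\{x:G(x)\in -K\}$ is compact, strictly feasible, and not a projection of a spectrahedron. Admitting exponential and power cones does not help. This happens although every scalarization of $G$ is second-order cone representable. The result covers second-order cones of dimension at least 274, $p$-order cones of dimension at least 276 with rational $p>1$, and semidefinite cones of order at least 273. For large $\rho$, the map can be chosen so that every representation by semidefinite cones and other o-minimally definable cones requires one of the latter to have dimension at least a constant times $\rho^{3/4}$.

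**Keywords** Convex cone programs · Convex polynomial optimization · Second-order cones · Semidefinite representations

**Mathematics Subject Classification** 90C22 · 90C25 · 14P10

## 1 Introduction

Let $K\subseteq\mathbb R^m$ be a closed convex cone with dual cone $K^\oplus$. A polynomial map $G:\mathbb R^n\to\mathbb R^m$ is $K$-convex if its scalarizations $\langle\lambda,G\rangle$, $\lambda\in K^\oplus$, are convex. For such a map and a linear function $\ell$, the problem

$$\inf_{x\in\mathbb R^n}\{\ell(x):G(x)\in-K\}\tag{P}$$

is a convex program. Polynomial versions of second-order cone, $p$-order cone and semidefinite programs are all of this form. To pass (P) to a conic solver, one needs to describe its feasible set by a conic linear system with auxiliary variables.

Such descriptions are available under assumptions stronger than convexity. Helton and Nie [1] and Lasserre [2] treated scalar sum-of-squares convex (SOS-convex) constraints. Nie [3] treated polynomial matrix inequalities that are matrix SOS-concave, or strictly matrix concave on a compact domain. Jeyakumar and Li [4] introduced $K$-SOS-convexity for a general cone $K$. Under regularity conditions they showed that it yields an exact relaxation of (P), and a description of the feasible set by one copy of $K$ and one linear matrix inequality. Convex polynomials need not be SOS-convex [5], so these results leave a basic question open: for which cones does $K$-convexity alone guarantee some exact conic reformulation?

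Scheiderer [6] found the first convex semialgebraic sets without a semidefinite representation. Later examples include sets of separable states [7], copositive cones [8] and certain hyperbolicity cones [9]. To our knowledge, none of them comes with a description as in (P) over a semidefinite representable cone. There are also convex forms that are not sums of squares, as shown by Blekherman [10] and, explicitly, by Saunderson [11]. They defeat the standard relaxation, but they do not answer the question. Indeed, if the Hessian of such a form is positive definite away from the origin, then its sublevel sets are second-order cone representable [12].

We answer the question in the negative for every proper semialgebraic cone whose dual has sufficiently many extreme rays. Write $\rho$ for the dimension of the family of extreme rays of $K^\oplus$. Our contributions are as follows.

- (i) If $\rho\ge274$, we construct a $K$-convex quartic map whose feasible set is compact, satisfies the Slater condition, and has no representation by semidefinite, exponential and power cones. No sequence of such relaxations of the feasible set converges finitely for all linear objectives. Four is the least degree at which the representation in [4] can fail.
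- (ii) For large $\rho$, we show that adding further cones of bounded dimension does not help. If the additional cones are definable in an o-minimal structure, one of them must have dimension at least a constant times $\rho^{3/4}$.
- (iii) Both results come from a transfer principle. Given any convex quartic form in at most $\rho-2$ variables, we build one $K$-convex map that reproduces this form at every point of a manifold in the boundary of the feasible set. The main step is to construct a linear matrix pencil that is positive semidefinite on $K^\oplus$ and singular along a $(\rho-2)$-dimensional family of its extreme rays.

The idea of placing a form that is not a sum of squares at a generic point is due to Scheiderer [6]. The difficulty here is to do so while keeping every scalarization globally convex, for a cone that is given in advance.

The paper is organized as follows. Section 2 gives a local obstruction to conic representations and the convex quartic forms to which it will be applied. Section 3 constructs the conic convex maps. Section 4 derives the nonexistence of exact relaxations.

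## 2 Conic Lifts and Convex Quartic Forms

We first fix notation. A cone is *proper* if it is closed, convex and pointed and has nonempty interior. The cone of positive semidefinite $r\times r$ matrices is $S^r_+$. Unless stated otherwise, norms of vectors, matrices and tensors are Euclidean. The epigraph of $G$ is $\operatorname{epi}G=\{(x,y):y\in G(x)+K\}$. For $1<p<\infty$, the $p$-order cone is

$$\mathrm{POC}_m=\{y\in\mathbb R^m:y_1\ge\|(y_2,\dots,y_m)\|_p\},$$

and for $p=2$ it is the second-order cone $\mathrm{SOC}_m$.

*Definable* means definable in an o-minimal expansion of the real field [13]. Semialgebraic sets are definable in every such structure. The exponential cone and all power cones are definable in the real exponential field, which is o-minimal [14]. A reader interested only in semialgebraic cones may read "semialgebraic" for "definable". We use two standard facts [13, Chaps. 6, 7].

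- A definable family of nonempty sets has a definable selection.
- A definable map on a smooth semialgebraic manifold is of class $C^4$ and has locally constant rank outside a closed set of measure zero. This rank is at most the dimension of the image.

For a proper definable cone $C$, let $\rho(C)$ be the dimension of the set of unit vectors that span extreme rays of $C$.

**Definition 2.1** (Lifts of order $s$) A set $S\subseteq\mathbb R^n$ has a *lift of order $s$* if

$$S=\Pi\big((S^r_+\times C_1\times\dots\times C_t)\cap\mathcal A\big),$$

where $\Pi$ is an affine map, $\mathcal A$ is an affine subspace, and $C_1,\dots,C_t$ are proper cones, definable in a common o-minimal structure, with $\rho(C_i)\le s$. The integers $r$ and $t\ge0$ are arbitrary.

The case $t=0$ gives the semidefinite representable sets. A proper definable cone in $\mathbb R^d$, $d\ge2$, has $\rho\le d-2$. So every model built from semidefinite, second-order, exponential and three-dimensional power cones has a lift of order $1$, and hence of order $2$.

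Let $\Sigma_{k,j}$ be the convex cone of quartic forms on $\mathbb R^k$ generated by

- the squares of quadratic forms, and
- the nonnegative quartic forms that depend on at most $j$ linear forms.

By Hilbert's theorem on ternary quartics, $\Sigma_{k,3}$ is the cone of sums of squares.

For $t=0$, the next result is a version of Scheiderer's obstruction [6]; see also [7]. Its first step is the factorization argument of [15].

**Proposition 2.1** (Local obstruction) *Let $S$ have a lift of order $s$, and let $X\subseteq S$ be a smooth semialgebraic manifold. Then almost every $\bar x\in X$ has the following property. Let $\ell$ be an affine function that is nonnegative on $S$, and let $\gamma$ be a smooth map from a neighborhood of $0\in\mathbb R^k$ into $X$ with $\gamma(0)=\bar x$. If $\ell\circ\gamma$ agrees with a quartic form $f$, then $f\in\Sigma_{k,s+1}$.*

*Proof* Let $\mathcal K$ be the product cone in the lift. Replace each factor by its smallest face containing the projection of $\mathcal K\cap\mathcal A$, and work in the span of these faces. The lift still has order $s$, and $\mathcal A$ now meets the interior of $\mathcal K$. By conic duality [16], if $\ell\ge0$ on $S$, then $\ell\circ\Pi$ agrees on $\mathcal A$ with the sum of a nonnegative constant and an element of $\mathcal K^\oplus$.

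Each $x\in X$ has a preimage in $\mathcal K\cap\mathcal A$. Write its matrix component as $A(x)A(x)^T$. By Carathéodory's theorem, write its other components as sums of a fixed number of vectors $c_l(x)$ lying on extreme rays. We choose the maps $A$ and $c_l$ definably. They do not depend on $\ell$, and the image of each $c_l$ has dimension at most $s+1$. Near almost every $\bar x\in X$, these maps are $C^4$ and each $c_l$ has constant rank at most $s+1$. Fix such a point.

Let $\ell$, $\gamma$ and $f$ be as in the statement. There are a constant $b_0\ge0$, a matrix $B\succeq0$ and vectors $b_l$ such that

$$\ell(x)=b_0+\|B^{1/2}A(x)\|^2+\sum_l\langle b_l,c_l(x)\rangle\qquad(x\in X),\tag{1}$$

with every term nonnegative. Put $x=\gamma(\tau u)$. Each term then lies between $0$ and $\tau^4f(u)$; in particular, $b_0=0$. It suffices to show that each term, divided by $\tau^4$, tends to an element of $\Sigma_{k,s+1}$ as $\tau\to0$.

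The entries of $B^{1/2}A(\gamma(u))$ are $C^4$ and $O(\|u\|^2)$. So the matrix term contributes a sum of squares of quadratic forms.

Now fix $l$. By the constant rank theorem, $\langle b_l,c_l\rangle=\psi\circ\sigma$ near $\bar x$. Here $\sigma$ is a $C^4$ submersion into $\mathbb R^j$ with $j\le s+1$ and $\sigma(\bar x)=0$, and $\psi$ is a nonnegative $C^4$ function with $\psi(0)=0$. Write

$$\psi(y)=y^THy+\psi_3(y)+\psi_4(y)+o(\|y\|^4),$$

where $H\succeq0$ and $\psi_i$ is a form of degree $i$. For $a\in\ker H$ and $b\in\mathbb R^j$,

$$\psi\big(\tau a+\tau^2b+O(\tau^3)\big)=\tau^3\psi_3(a)+\tau^4\,\Xi(a,b)+o(\tau^4),$$

where $\Xi(a,b)=b^THb+\langle\nabla\psi_3(a),b\rangle+\psi_4(a)$.

As $\psi\ge0$, we have $\psi_3(a)=0$ and $\Xi(a,b)\ge0$ for all $b$. Hence $\nabla\psi_3(a)$ lies in the range of $H$. Completing the square with the pseudoinverse $H^+$ gives

$$\Xi(a,b)=\big\|H^{1/2}\big(b+\tfrac12H^+\nabla\psi_3(a)\big)\big\|^2+h(a),\tag{2}$$

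where $h$ is a nonnegative quartic form on $\ker H$.

Finally, $\sigma(\gamma(\tau u))=\tau\sigma_1(u)+\tau^2\sigma_2(u)+O(\tau^3)$, with $\sigma_1$ linear and $\sigma_2$ quadratic. Since the term under consideration is $O(\tau^4)$, we have $\sigma_1(u)\in\ker H$. Its contribution is therefore $\Xi(\sigma_1(u),\sigma_2(u))$, which belongs to $\Sigma_{k,s+1}$ by (2). □

### 2.1 Convex Quartic Forms Outside $\Sigma_{k,j}$

We call a quartic form *positively curved* if its Hessian is positive definite away from the origin. Such a form is convex and nonnegative.

**Lemma 2.1** [11] *There is a convex quartic form in $272$ variables that is not a sum of squares.*

The cone of sums of squares is closed. Adding a small multiple of $\|u\|^4$ therefore gives a positively curved form outside $\Sigma_{272,3}$.

For larger $j$ we perturb $\|u\|^4$, as Blekherman does in [10]. The separating functional below is of the kind used in sum-of-squares lower bounds for random tensors [17].

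**Lemma 2.2** *There is an absolute constant $c_0$ such that, whenever $j\ge1$ and $k\ge c_0j^{4/3}$, some positively curved quartic form on $\mathbb R^k$ lies outside $\Sigma_{k,j}$.*

*Proof* Identify a quartic form $h$ with the symmetric tensor for which $h(u)=\langle h,u^{\otimes4}\rangle$. We first show that, for large $k$, some symmetric tensor $T$ satisfies $\|T\|^2\ge k^4/48$ and

$$\begin{aligned}
|\langle T,v_1\otimes v_2\otimes v_3\otimes v_4\rangle|&\le16\sqrt k,\\
|\langle T,A_1\otimes A_2\rangle|&\le12k,\\
|\langle T,(U_1\otimes U_2\otimes U_3\otimes U_4)g\rangle|&\le8\sqrt{4jk+j^4}.
\end{aligned}\tag{3}$$

Here the vectors $v_i$, the $k\times k$ matrices $A_i$ and the tensor $g\in(\mathbb R^j)^{\otimes4}$ have norm at most one, and the $k\times j$ matrices $U_i$ have operator norm at most one.

Let $T$ be a standard Gaussian vector in the space of symmetric tensors, whose dimension is at least $k^4/24$. By Chebyshev's inequality, $\|T\|^2\ge k^4/48$ with probability at least $1/2$.

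Each expression in (3) is multilinear on a product of at most five unit balls, of total dimension $\Delta$, say. At each point it is a centered Gaussian variable of variance at most one. Its supremum is at most twice its maximum over a product of $\frac1{10}$-nets, which can be chosen with at most $21^\Delta$ points. So the supremum exceeds $8\sqrt\Delta$ with probability at most $2\cdot21^\Delta e^{-8\Delta}<0.02$. Hence a suitable $T$ exists.

Put $f(u)=\|u\|^4-T(u)/(64\sqrt k)$. The first bound in (3) gives

$$v^T\nabla^2f(u)v\ge(4-3)\|u\|^2\|v\|^2,$$

so $f$ is positively curved. Let $\xi$ be a standard Gaussian vector in $\mathbb R^k$, and define

$$L(h)=\mathbb E\,h(\xi)+10^4k^{-3/2}\langle T,h\rangle.$$

We check that $L\ge0$ on $\Sigma_{k,j}$ and $L(f)<0$, provided $c_0$ is large.

If $h=(u^TAu)^2$ with $A$ symmetric, then $\mathbb E\,h(\xi)\ge2\|A\|^2$ and $|\langle T,h\rangle|\le12k\|A\|^2$. So $L(h)\ge0$.

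Suppose next that $h\ge0$ depends on at most $j$ linear forms. Then $h=U^{\otimes4}g$, where $U$ has orthonormal columns and $\|g\|=\|h\|$. The degree-four Hermite component of $h(\xi)$ has $L^2$ norm $\sqrt{24}\,\|h\|$. Gaussian hypercontractivity [18, Theorem 5.10] gives $\|h(\xi)\|_{L^4}\le9\|h(\xi)\|_{L^2}$, and Hölder's inequality then gives $\|h(\xi)\|_{L^2}\le81\,\mathbb E\,h(\xi)$. Thus $\|h\|\le17\,\mathbb E\,h(\xi)$. By the third bound in (3), $L(h)\ge0$ as soon as $k^{-3/2}\sqrt{4jk+j^4}$ is below a suitable absolute constant. This holds for large $c_0$.

Finally, $|\langle T,I\otimes I\rangle|\le12k^2$ and $\mathbb E\,T(\xi)=3\langle T,I\otimes I\rangle$. Therefore

$$L(f)\le k^2+O(k^{3/2})-\frac{10^4}{64\cdot48}\,k^2<0$$

for large $k$. □

## 3 Conic Convex Quartic Maps

Let $f$ be a convex quartic form. To apply Proposition 2.1, we want all translates $f(u-\theta)$, with $\theta$ in an open set, to occur within the scalarizations of one map. A scalarization depends linearly on $\lambda$, whereas $f(u-\theta)$ is quadratic in $\theta$ even modulo affine functions of $u$. We remove the quadratic dependence by introducing variables that stand for the products $\theta_iu_l$. The following notion provides the convexity needed to absorb the resulting error.

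**Definition 3.1** (Adapted quadratic maps) Let $K\subseteq\mathbb R^m$ be a proper cone. Let $W$ be a homogeneous quadratic map in variables $z=(z_0,z_1,\dots,z_N)$, $N\ge k$, with $W(z)\in K\setminus\{0\}$ for $z\ne0$. Given $a_0,\dots,a_k\in\mathbb R^m$, let $\Lambda$ be the set of vectors $\lambda$ on extreme rays of $K^\oplus$ with $\langle\lambda,a_0\rangle=1$. Put $\theta(\lambda)=(\langle\lambda,a_i\rangle)_{i=1}^k$. We say that $W$ is *$k$-adapted* to $K$ if $a_0,\dots,a_k$ can be chosen so that the following hold.

- (a) Each extreme ray of $K^\oplus$ either meets $\Lambda$ or is orthogonal to all of $a_0,\dots,a_k$.
- (b) For all $\lambda\in\Lambda$ and all $z$, we have $\langle\lambda,W(z)\rangle\ge\sum_{i=1}^k(z_i-\theta_i(\lambda)z_0)^2$.
- (c) There is a nonempty open set $O\subseteq\mathbb R^k$ such that, for each $\theta\in O$, there are $\lambda\in\Lambda$ and a vector $\kappa$ with $\theta(\lambda)=\theta$, $\kappa_0=1$ and $\langle\lambda,W(\kappa)\rangle=0$. The vectors $\kappa$ can be chosen in a bounded set.

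A $k$-adapted map is also $k'$-adapted for every $k'\le k$.

*Example 3.1* (Second-order and semidefinite cones) Let $z'=(z_1,\dots,z_k)$.

- (a) For $K=\mathrm{SOC}_{k+2}$, take
$$W(z)=\big(\|z'\|^2+z_0^2,\ \|z'\|^2-z_0^2,\ -2z_0z'\big),\qquad a_0=(1,1,0),\qquad a_i=(0,0,e_i).$$
The extreme rays of $K^\oplus$ are spanned by $(1,-1,0)$ and by the vectors $\lambda=\frac12(1+\|\theta\|^2,\,1-\|\theta\|^2,\,2\theta)$, $\theta\in\mathbb R^k$. The latter form $\Lambda$.
- (b) For $K=S^{k+1}_+$, with basis $e_0,\dots,e_k$ of $\mathbb R^{k+1}$, take
$$W(z)=\sum_{i=1}^k(z_ie_0-z_0e_i)(z_ie_0-z_0e_i)^T,\qquad a_i=\tfrac12(e_0e_i^T+e_ie_0^T)\quad(0\le i\le k).$$
Here $\Lambda$ consists of the matrices $\lambda=(1,\theta)(1,\theta)^T$.

In both cases $\langle\lambda,W(z)\rangle=\|z'-z_0\theta\|^2$. So $W$ is $k$-adapted, with $O$ the open unit ball and $\kappa=(1,\theta)$.

**Theorem 3.1** (Transfer of a convex quartic form) *Let $K\subseteq\mathbb R^m$ be a proper cone with a $k$-adapted map, and let $f$ be a positively curved quartic form on $\mathbb R^k$. Then there is a $K$-convex polynomial map $G$ of degree four with the following properties, where $F=\{x:G(x)\in-K\}$.*

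- *(i) The set $F$ is compact, and $G(\hat x)\in-\operatorname{int}K$ for some $\hat x$.*
- *(ii) For each $\lambda\in K^\oplus$, the epigraph of $\langle\lambda,G\rangle$ is second-order cone representable.*
- *(iii) There is a nonempty smooth semialgebraic manifold $X\subseteq\{x:G(x)=0\}$ with the following property. For every $\bar x\in X$, there are an affine function $\ell\ge0$ on $F$ and a smooth map $\gamma$ from a neighborhood of $0\in\mathbb R^k$ into $X$ such that $\gamma(0)=\bar x$ and $\ell\circ\gamma=f$.*

*Proof* The variable $x=(z^{(1)},\dots,z^{(k+m)})$ consists of $k+m$ copies of $z$. Put

$$u=(z_0^{(1)},\dots,z_0^{(k)}),\qquad v=(z_0^{(k+1)},\dots,z_0^{(k+m)}),\qquad Z=(z_i^{(l)})_{1\le i,l\le k},$$

where $i$ is the row index of $Z$.

The polynomial $\frac12\theta^T\nabla^2f(u)\theta$ is quadratic in $\theta$ and quadratic in $u$. So it equals $\beta(\theta u^T,\theta u^T)$ for some symmetric bilinear form $\beta$ on $k\times k$ matrices. Choose $\eta>0$ with $\eta|\beta(Y,Y)|\le\frac12\|Y\|^2$ for all $Y$, and define

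$$G_0(x)=\sum_{l=1}^{k+m}W(z^{(l)})+\eta\big(f(u)-\beta(Z,Z)\big)a_0+\eta\sum_{i=1}^k\big(2\beta(Z,e_iu^T)-\partial_if(u)\big)a_i.$$

Let $x^*$ be a point whose $u$-coordinates lie in $O$ and whose other coordinates vanish. Set

$$G(x)=G_0(x)-G_0(x^*)-v.$$

This map has degree four.

*Convexity.* Let $\lambda\in\Lambda$ and $\theta=\theta(\lambda)$. Modulo affine functions of $u$,

$$f(u-\theta)=f(u)-\langle\nabla f(u),\theta\rangle+\beta(\theta u^T,\theta u^T).$$

Hence

$$\langle\lambda,G(x)\rangle=Q_\lambda(x)+\eta f(u-\theta)+\text{(an affine function of }x),\tag{4}$$

where

$$Q_\lambda(x)=\sum_l\langle\lambda,W(z^{(l)})\rangle-\eta\beta(Z-\theta u^T,Z-\theta u^T).$$

Condition (b) and the choice of $\eta$ give

$$Q_\lambda(x)\ge\tfrac12\sum_l\langle\lambda,W(z^{(l)})\rangle\ge0.\tag{5}$$

On the remaining extreme rays, condition (a) shows that $\langle\lambda,G\rangle$ equals $\sum_l\langle\lambda,W(z^{(l)})\rangle$ plus an affine function. The cone $K^\oplus$ is generated by its extreme rays. Therefore both $G$ and $G-\frac12\sum_lW(z^{(l)})$ are $K$-convex.

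*Proof of (i).* For $\lambda\in\operatorname{int}K^\oplus$, the form $\langle\lambda,W\rangle$ is positive definite. So $\langle\lambda,G\rangle$ is strongly convex, and $F$ is compact.

The last $m$ blocks of $x$ enter $G_0$ only through $W$, and they vanish at $x^*$. So the derivative of $G$ at $x^*$ with respect to these blocks is the derivative of $-v$. Changing the $v$-coordinates of $x^*$ to $\tau a$, with $a\in\operatorname{int}K$, gives $G=-\tau a+O(\tau^2)$. This lies in $-\operatorname{int}K$ for small $\tau>0$.

*Proof of (ii).* By (4), each scalarization is the sum of a convex quadratic function and a nonnegative combination of finitely many translates of $f$.

The set $\{f\le1\}$ is compact, convex and semialgebraic, and its boundary is smooth with strictly positive curvature. Every such set is second-order cone representable [12, Theorem 1.2]. Now $f(u)\le t$ if and only if there is $\tau\ge0$ with $u\in\tau\{f\le1\}$ and $\tau^4\le t$. Statement (ii) follows from the usual calculus of second-order cone representations [16].

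*Proof of (iii).* Let $X$ be the zero set of $G$ in a small open ball around $x^*$. It is a smooth manifold, since $DG(x^*)$ is surjective. We take the ball so small that the $u$-coordinates of its points lie in $O$.

For $\kappa$ as in (c), put

$$J_\kappa(u,v)=(u_1\kappa,\dots,u_k\kappa,v_1\kappa,\dots,v_m\kappa).$$

Then $DG(x^*)J_\kappa(0,v)=-v$. As the vectors $\kappa$ are bounded, we may shrink the ball so that $v\mapsto DG(\bar x)J_\kappa(0,v)$ is invertible for all $\bar x\in X$ and all these $\kappa$.

Fix $\bar x\in X$, with $u$-coordinates $\bar u$. Take $\lambda$ and $\kappa$ from (c) for $\theta=\bar u$. By (4), the function

$$\ell(x)=\eta^{-1}\big(Q_\lambda(x-\bar x)+\eta f(u-\bar u)-\langle\lambda,G(x)\rangle\big)$$

is affine. By (5), it is nonnegative on $F$.

Condition (b) forces $\kappa_i=\theta_i$ for $1\le i\le k$. Hence $Z=\theta u^T$ on the image of $J_\kappa$, and $Q_\lambda$ vanishes there. By the implicit function theorem, there is a smooth map $v(u)$ with $v(0)=0$ such that

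$$\gamma(u)=\bar x+J_\kappa(u,v(u))\in X$$

for small $u$. Then $\ell(\gamma(u))=f(u)$. □

### 3.1 Adapted Maps for Semialgebraic Cones

We now construct adapted maps for an arbitrary proper semialgebraic cone. The first lemma moves the extreme rays of $K^\oplus$ close to a sphere by projectively magnifying a curved boundary point, a device that goes back to Benzécri [19]. We also need to keep exact algebraic control along a large subset. The second lemma converts this control into a matrix pencil.

Throughout, $q(\zeta)=1-\|\zeta\|^2$, and $\|P\|_1$ is the sum of the absolute values of the coefficients of a polynomial $P$. Standard facts on semialgebraic sets are taken from [20].

**Lemma 3.1** (Rounding the extreme rays) *Let $K\subseteq\mathbb R^m$ be a proper semialgebraic cone with $\rho=\rho(K^\oplus)\ge3$. There is an integer $D\ge1$ with the following property. For every $\varepsilon>0$, there are $a_0\in\operatorname{int}K$, $a_1,\dots,a_{\rho+1}\in\mathbb R^m$, and a polynomial $P$ on $\mathbb R^{\rho+1}$ with $\deg P\le D$ and $\|P\|_1\le\varepsilon$, such that the set*

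$$E=\Big\{\big(\langle\lambda,a_i\rangle/\langle\lambda,a_0\rangle\big)_{i=1}^{\rho+1}:\ \lambda\text{ spans an extreme ray of }K^\oplus\Big\}$$

*satisfies:*

- *(i) $|q|\le\varepsilon$ and $q+P\ge0$ on $E$;*
- *(ii) $M=\{\zeta\in E:q(\zeta)=P(\zeta)=0\}$ has dimension at least $\rho-2$.*

*Proof* Let $B$ be a compact base of $K^\oplus$, cut out by an affine hyperplane. Its set of extreme points, $\operatorname{ext}B$, is semialgebraic of dimension $\rho$.

*Step 1: a curved patch.* Let $V$ be the set of points of $\operatorname{ext}B$ near which $\operatorname{ext}B$ is an analytic manifold of dimension $\rho$. This set is nonempty and open in $\operatorname{ext}B$. By Straszewicz's theorem [21, Theorem 18.6], it contains an exposed point of $B$. Every linear function close to one exposing this point has all its minimizers over $B$ close to that point.

Almost every linear function has a unique minimizer over $B$, because the support function of $B$ is differentiable almost everywhere. Almost every linear function also restricts to a Morse function on $V$ [22, Sect. 1.7]. Hence there is an affine function $t\ge0$ on $B$ that vanishes at exactly one point $\mu$, such that $\mu\in V$ and $\mu$ is a nondegenerate minimizer of $t|_V$.

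Choose affine functions $y=(y_1,\dots,y_\rho)$ that vanish at $\mu$ and form a chart of $V$ there. Near $\mu$, we have $t=\varphi(y)$ on $V$, where $\varphi$ is analytic and semialgebraic. Fix a small ball in the chart on which $\varphi$ is strongly convex and has bounded third derivatives. Call the corresponding part of $V$ the *patch*. On the rest of $\operatorname{ext}B$, the function $t$ is bounded below by a positive constant.

Let $\Phi(y,t)$ be a nonzero polynomial, of least degree in $t$, with $\Phi(y,\varphi(y))=0$. By minimality, $\partial_t\Phi(y,\varphi(y))$ is not identically zero. So it is nonzero at points $y^*$ arbitrarily close to $0$. Replace $y$ by $y-y^*$, and replace $t$ by

$$t-\varphi(y^*)-\langle\nabla\varphi(y^*),y-y^*\rangle.$$

For small $y^*$, the new $t$ is still bounded below by a positive constant off the patch. After a linear change of $y$ and a rescaling of $\Phi$, we may assume that $\varphi(y)=\|y\|^2+O(\|y\|^3)$ and $\partial_t\Phi(0,0)=1$.

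Give $y$ weight $1$ and $t$ weight $2$. The identity $\Phi(y,\varphi(y))=0$ shows that

$$\Phi=t-\|y\|^2+\text{(terms of weight at least }3).\tag{6}$$

Since $B$ is bounded, there are constants $C,t_0>0$ such that, on $\operatorname{ext}B$,

$$t\ge0,\qquad\big|t-\|y\|^2\big|\le Ct^{3/2},\qquad\text{and}\qquad\Phi(y,t)=0\ \text{ whenever }t<t_0.\tag{7}$$

*Step 2: magnification.* For small $\delta>0$, map $\operatorname{ext}B$ to $\mathbb R^{\rho+1}$ by

$$\zeta=(\zeta',h)=\Big(\frac{2\delta y}{t+\delta^2},\ \frac{t-\delta^2}{t+\delta^2}\Big),$$

and let $E_\delta$ be the image. Affine functions on $B$ extend to linear functions, and $t+\delta^2>0$ on $B$. So $E_\delta$ has the form required in the statement. All implied constants below are independent of $\delta$.

By (7),

$$q(\zeta)=\frac{4\delta^2(t-\|y\|^2)}{(t+\delta^2)^2}=O(\delta)\quad\text{on }E_\delta.\tag{8}$$

In particular, $\|\zeta\|\le2$ there. Substitute $y=\delta\zeta'/(1-h)$ and $t=\delta^2(1+h)/(1-h)$ in (6). This gives

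$$\delta^{-2}(1-h)^2\,\Phi=q(\zeta)+\delta R_\delta(\zeta',h),$$

where $R_\delta$ is a fixed polynomial in $\delta$, $\zeta'$, $h$ and $(1-h)^{-1}$. Let

$$\widetilde R_\delta(\zeta',h)=R_\delta(\zeta',0)+h\,\partial_hR_\delta(\zeta',0).$$

This is a polynomial in $\zeta$ whose degree and coefficients are bounded independently of $\delta$. We claim that, for some constant $C'$,

$$|q+\delta\widetilde R_\delta|\le C'\delta h^2\quad\text{on }E_\delta.$$

If $|h|\le\frac12$, then $t\le3\delta^2<t_0$. So $q=-\delta R_\delta$, and the claim follows from Taylor's theorem. If $|h|>\frac12$, it follows from (8).

Put $P_\delta=\delta\widetilde R_\delta+C'\delta h^2$. Then $\|P_\delta\|_1=O(\delta)$ and $q+P_\delta\ge0$ on $E_\delta$, with equality on $E_\delta\cap\{h=0\}$.

*Step 3: choice of the sphere.* The set $E_\delta\cap\{h=0\}$ is a rescaled copy of the hypersurface $\{\varphi=\delta^2\}$, so it has dimension $\rho-1$. The semialgebraic function $\|\zeta\|$ therefore has a level set on it of dimension at least $\rho-2$, say at level $b$. By (8), $b=1+O(\delta)$. Set

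$$E=b^{-1}E_\delta,\qquad P(\zeta)=b^{-2}\big(P_\delta(b\zeta)+1-b^2\big).$$

Then $(q+P)(\zeta)=b^{-2}(q+P_\delta)(b\zeta)$. Both $q$ and $P$ vanish on the rescaled level set. Moreover, $\|P\|_1=O(\delta)$, and $q=O(\delta)$ on $E$. It remains to take $\delta$ small. □

Let $\zeta\in\mathbb R^d$. We index variables $z_w$ by the words $w$ of length $|w|\le2D$ in the letters $1,\dots,d$, and write $z_0$ for the variable of the empty word. Let $\zeta^w$ be the product of the $\zeta_i$ over the letters of $w$. Define the residuals

$$r_{iw}=z_{iw}-\zeta_iz_w\qquad(|w|<2D),$$

and let $r$ be the vector of all of them. It vanishes exactly when $z$ is a multiple of $\kappa(\zeta)=(\zeta^w)_w$.

**Lemma 3.2** (A singular pencil) *For all $d,D\ge1$, there is $\varepsilon\in(0,1)$ with the following property. Let $P$ be a polynomial on $\mathbb R^d$ with $\deg P\le D$ and $\|P\|_1\le\varepsilon$. Then there is a quadratic form $W_\zeta(z)$, depending affinely on $\zeta$, such that:*

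- *(i) $W_\zeta(z)\ge\|r\|^2$ whenever $|q(\zeta)|\le\varepsilon$ and $q(\zeta)+P(\zeta)\ge0$;*
- *(ii) $W_\zeta(\kappa(\zeta))=0$ whenever $q(\zeta)=P(\zeta)=0$.*

*Proof* Put $L=2D$. All constants below depend only on $d$ and $D$, and we consider only $\|\zeta\|\le2$.

We first linearize polynomial multiples of $z_0^2$. We have the identity

$$\zeta_i\zeta_jz_wz_{w'}=\zeta_iz_wz_{jw'}+\zeta_jz_{iw}z_{w'}-z_{iw}z_{jw'}+r_{iw}r_{jw'}.$$

Apply it to a term $\zeta^\alpha z_wz_{w'}$ with $|\alpha|\ge2$ and $|\alpha|+|w|+|w'|\le L$. Apart from a polynomial multiple of $r_{iw}r_{jw'}$, we obtain terms with smaller $|\alpha|$ and the same value of $|\alpha|+|w|+|w'|$.

Repeating this for each monomial, we obtain a linear assignment $R\mapsto T_R$ on the polynomials of degree at most $L$. Here $T_R$ is quadratic in $z$ and affine in $\zeta$, and

$$|T_R-R(\zeta)z_0^2|\le C\|R\|_1\|r\|^2.\tag{9}$$

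Next consider the following form, which is affine in $\zeta$:

$$W^0_\zeta=\sum_{|w|<L}\Big(z_w^2+\sum_iz_{iw}^2-2\sum_i\zeta_iz_wz_{iw}\Big)=\|r\|^2+q(\zeta)\sum_{|w|<L}z_w^2.$$

We have $z_w=\zeta^wz_0+O(\|r\|)$ and $\sum_{|w|=l}(\zeta^w)^2=(1-q)^l=1+O(|q|)$. Consequently,

$$\sum_{|w|<L}z_w^2=Lz_0^2+O\big(|q|z_0^2+|z_0|\,\|r\|+\|r\|^2\big).$$

Multiply by $q$, and apply the inequality of arithmetic and geometric means to the term $|q|\,|z_0|\,\|r\|$. We find a constant $C_1>0$ such that, for $|q|\le\varepsilon$ and small $\varepsilon$,

$$W^0_\zeta\ge\tfrac34\|r\|^2+(Lq-C_1q^2)z_0^2.$$

Put $R=LP+2C_1P^2$ and $W_\zeta=2(W^0_\zeta+T_R)$. Since $\|R\|_1=O(\varepsilon)$, the bound (9) gives, for small $\varepsilon$,

$$\tfrac12W_\zeta\ge\tfrac12\|r\|^2+\big(L(q+P)-C_1q^2+2C_1P^2\big)z_0^2.$$

As $q^2\le2(q+P)^2+2P^2$, the coefficient of $z_0^2$ is at least

$$(q+P)\big(L-2C_1(q+P)\big).$$

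Under the assumptions of (i), we have $0\le q+P=O(\varepsilon)$. So this coefficient is nonnegative for small $\varepsilon$, which proves (i).

For (ii), note that $r=0$ at $z=\kappa(\zeta)$. If $q=P=0$, then $W^0_\zeta$ vanishes there, and so does $T_R$ by (9). □

**Theorem 3.2** (Existence of adapted maps) *Every proper semialgebraic cone $K$ with $\rho(K^\oplus)\ge k+2$, where $k\ge1$, has a $k$-adapted map.*

*Proof* Take $D$ from Lemma 3.1, and then $\varepsilon$ from Lemma 3.2 with $d=\rho(K^\oplus)+1$. Let $a_i$, $P$, $E$ and $M$ be given by Lemma 3.1 for this $\varepsilon$. The set $M$ is semialgebraic of dimension at least $k$. After reordering $a_1,\dots,a_d$, we may therefore assume that its projection to the first $k$ coordinates contains a nonempty open set $O$.

Write the pencil of Lemma 3.2 as $W_\zeta=W_0+\sum_{i=1}^d\zeta_iW_i$, and define

$$W(z)=\sum_{i=0}^dW_i(z)\,a_i.$$

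Since $a_0\in\operatorname{int}K$, every extreme ray of $K^\oplus$ meets $\Lambda$. This gives condition (a) of Definition 3.1.

For $\lambda\in\Lambda$, with corresponding point $\zeta\in E$, we have

$$\langle\lambda,W(z)\rangle=W_\zeta(z)\ge\|r\|^2.$$

Hence $W(z)\in K$. Condition (b) also holds, with $z_1,\dots,z_k$ the variables of the one-letter words $1,\dots,k$. Condition (c) follows from Lemma 3.2(ii), as $M$ is bounded.

Finally, if $W(z)=0$, then $z=z_0\kappa(\zeta)$ for every $\zeta\in E$. As $E$ has more than one point, $z=0$. □

## 4 Nonexistence of Exact Conic Programming Relaxations

We can now prove the main result. As before, $F=\{x:G(x)\in-K\}$ is the feasible set of (P).

**Theorem 4.1** (Convexity does not give exact conic relaxations) *There is an absolute constant $c$ with the following property. Let $K\subseteq\mathbb R^m$ be a proper semialgebraic cone and let $s\ge2$ be an integer. Suppose that either*

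$$s=2\ \text{ and }\ \rho(K^\oplus)\ge274,\qquad\text{or}\qquad\rho(K^\oplus)\ge c\,s^{4/3}.$$

*Then there are an integer $n$ and a $K$-convex polynomial map $G:\mathbb R^n\to\mathbb R^m$ of degree four such that:*

- *(i) the set $F$ is compact and the Slater condition holds;*
- *(ii) every scalarization of $G$ has a second-order cone representable epigraph;*
- *(iii) no set $S$ with $\{x:G(x)=0\}\subseteq S\subseteq F$ has a lift of order $s$; in particular, $F$ has none;*
- *(iv) no set that contains the graph of $G$ and is contained in $\operatorname{epi}G$ has a lift of order $s$;*
- *(v) for every sequence of sets $S_1,S_2,\dots$ that contain $F$ and have lifts of order $s$, there is a linear function $\ell$ with $\inf_{S_i}\ell<\min_F\ell$ for all $i$.*

*Proof* In the first case let $k=272$. In the second let $k=\lceil c_0(s+1)^{4/3}\rceil$, and choose $c$ so that $\rho(K^\oplus)\ge k+2$. By Lemma 2.1 or Lemma 2.2, there is a positively curved quartic form $f\notin\Sigma_{k,s+1}$. By Theorem 3.2, $K$ has a $k$-adapted map. Let $G$ and $X$ be given by Theorem 3.1. This proves (i) and (ii).

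For $\bar x\in X$, let $\ell_{\bar x}$ be the affine function in Theorem 3.1(iii). It is nonnegative on $F$ and vanishes at $\bar x$, so $\min_F\ell_{\bar x}=0$.

Let $S\supseteq X$ have a lift of order $s$. Since $f\notin\Sigma_{k,s+1}$, Proposition 2.1 shows that

$$\inf_S\ell_{\bar x}<0\quad\text{for almost every }\bar x\in X.\tag{10}$$

So $S\not\subseteq F$, which proves (iii).

If a set $S'$ contradicted (iv), then $\{x:(x,0)\in S'\}$ would contradict (iii). For (v), choose $\bar x$ so that (10) holds for all the $S_i$, and take the linear part of $\ell_{\bar x}$. □

The representation of $\operatorname{epi}G$ in [4, Theorem 4.1] has the form $S'+(\{0\}\times K)$, where $S'$ is a moment relaxation of the graph of $G$. Statement (iv) shows that no other semidefinite relaxation of the graph can take the place of $S'$. This holds whether or not $K$ is itself semidefinite representable. If it is, then allowing any number of copies of $K$ in the lifts does not affect the theorem.

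**Corollary 4.1** (Standard cones) *The conclusions of Theorem 4.1 hold with $s=2$ for each of the following cones:*

- *(i) $\mathrm{SOC}_m$ with $m\ge274$;*
- *(ii) $\mathrm{POC}_m$ with rational $p>1$ and $m\ge276$;*
- *(iii) $S^r_+$ with $r\ge273$;*
- *(iv) any proper semialgebraic cone of dimension $m\ge276$ that has a unique supporting hyperplane at each nonzero boundary point;*
- *(v) all but finitely many irreducible symmetric cones, up to isomorphism.*

*Proof* The proof of Theorem 4.1 for $s=2$ uses only the existence of a $272$-adapted map. So (i) and (iii) follow from Example 3.1.

In case (iv), a base of $K^\oplus$ is strictly convex, so $\rho(K^\oplus)=m-2$. Case (ii) is a special case of (iv).

For (v), the irreducible symmetric cones are the half-line, the second-order cones, one exceptional cone, and the cones of real, complex and quaternionic positive semidefinite $r\times r$ matrices. The last three are self-dual and have $\rho=r-1$, $2(r-1)$ and $4(r-1)$, respectively. □

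For these maps, Theorem 4.1(v) gives a linear objective at which every level of the moment hierarchies for polynomial matrix inequalities [23] and for symmetric cones [24] has a positive gap.

**Corollary 4.2** (No finite list of cones suffices) *Let $\mathcal F$ be a finite family of proper cones, definable in a common o-minimal structure. Let $K$ be a proper semialgebraic cone for which $\rho(K^\oplus)$ is sufficiently large in terms of $\mathcal F$. Then some $K$-convex quartic map has a compact feasible set that cannot be represented by semidefinite cones together with any number of copies of the cones in $\mathcal F$.*

*Proof* Apply Theorem 4.1 with $s\ge2$ at least as large as $\rho(C)$ for every $C\in\mathcal F$. □

Taking $s=\lfloor(\rho(K^\oplus)/c)^{3/4}\rfloor$ in Theorem 4.1 gives the dimension bound stated in the introduction.

*Remark 4.1* (The degree is optimal) A convex polynomial of degree at most three is quadratic. So, for proper $K$, a $K$-convex map of degree at most three has the form $G(x)=G_1(x)+G_2(xx^T)$, where $G_1$ is affine, $G_2$ is linear and $G_2(S^n_+)\subseteq K$. The set

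$$\{(x,\,G_1(x)+G_2(Y)):Y\succeq xx^T\}$$

is semidefinite representable and lies between the graph and the epigraph of $G$. Hence Theorem 4.1(iv) cannot hold in degree less than four.

*Remark 4.2* (The obstruction is conic) By Theorem 4.1(ii), keeping only finitely many of the inequalities $\langle\lambda,G(x)\rangle\le0$ always gives a second-order cone representable set. Representability is lost only when the whole family of inequalities is imposed.

## 5 Conclusions

We showed that the sum-of-squares hypothesis in the exact relaxation theory of convex polynomial cone programs cannot be replaced by convexity, whatever semidefinite relaxation of the feasible set is used. This holds in degree four over every proper semialgebraic cone whose dual has a family of extreme rays of dimension at least 274. For larger families, the failure persists when definable cones of bounded dimension are added to the semidefinite ones.

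The threshold 274 comes from Lemma 2.1, and we do not claim that it is sharp. A convex quartic form in $k$ variables that is not a sum of squares would lower it to $k+2$. Our results say nothing about cones with few dual extreme rays, such as polyhedral cones and small second-order cones. Lemma 3.1 uses an algebraic equation satisfied by the extreme rays, so $p$-order cones with irrational $p$ also remain open.
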